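# The Price of Equal Weights in Free-Support Wasserstein Medians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle solvers for the Wasserstein median usually move $m$ atoms of equal weight. This restriction is harmless as $m\to\infty$, but consistency does not say how large $m$ must be. We study this question for inputs that are themselves uniform on $s$ points. We show that $O(s^2/\varepsilon^4)$ equal weights always suffice to come within a factor $1+\varepsilon$ of the optimal objective, for any number of inputs and in any dimension. The exponent two is optimal in every dimension $d\ge3$. For each $\delta>0$, three inputs in $\mathbb R^3$ can force $s^{2-\delta}$ particles at an accuracy independent of $s$, although they have an exact median with fewer than $3s$ atoms. In logarithmic dimension the lower bound is of order $s^2$, and in the plane one percent accuracy can require order $s^{3/2}$ particles. For a bounded number of inputs, a graded weight vector of length $O(s\log(s/\varepsilon))$, chosen before seeing the data, removes the obstruction.

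**Keywords:** Optimal transport, Wasserstein median, Particle approximation, Monge ansatz, Expander graphs

## 1 Introduction

The Wasserstein median is a robust summary of a collection of probability measures (You et al., 2025). Given inputs $\mu_1,\dots,\mu_N$ and positive weights $\pi_n$ with sum one, it minimizes

$$\mathcal M(\nu)=\sum_{n=1}^N\pi_nW_2(\nu,\mu_n).$$

You et al. (2026) developed a direct solver that relocates $m$ particles whose weights are fixed and, by default, equal. Their resolution theorem shows that the best objective value in this class tends to the true minimum as $m\to\infty$.

Since each iteration solves $N$ transport problems with $m$ source atoms, the required size of $m$ matters. Suppose that every input is uniform on $s$ points, the case that seems most favorable to equal weights. Three such inputs have an exact median with at most $3s-2$ atoms. One might therefore expect a large constant multiple of $s$ particles to give a small relative error.

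We show that this expectation is false, and we determine the correct exponent in every dimension except two. The number of equal weights needed in the worst case has exponent one on the line, between $3/2$ and $2$ in the plane, and exactly $2$ in every higher dimension. The lower bounds show that every near-optimal discrete measure contains an atom of very small mass. They therefore apply to every equal-weight solver, whatever its initialization.

The closest earlier work concerns the Monge ansatz, which corresponds to $m=s$. Friesecke (2019) gave a small multi-marginal counterexample to this ansatz. Emami and Pass (2024) showed that the barycenter of three uniform three-point measures in the plane need not be uniform on three points. Those results rule out exactness at $m=s$, whereas ours rule out a fixed relative accuracy up to nearly quadratic $m$, for barycenters as well as medians. With unrestricted weights, sparse exact barycenters exist (Anderes et al., 2016), and there are factor-two algorithms (Borgwardt, 2022; von Lindheim, 2023) and an approximation scheme (Wang and Xie, 2025). Sampling bounds of order $\sqrt{s/m}$ are standard in semidiscrete transport; see Portales et al. (2025). They are additive and depend on the diameter of the data, so they do not control relative error.

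Our proofs borrow several ideas. The upper bound combines the empirical-process method behind those sampling bounds with a cycle truncation of transport plans. The planar lower bound uses a crossing count in the spirit of Loomis and Whitney (1949). The higher-dimensional construction starts from a honeycomb graph in a simplex, suggested by the Steiner tree instances of Vicari (2020), and lifts it with expanders.

Section 2 collects background, and Section 3 states the resolution problem and a rounding procedure. Section 4 constructs the hard inputs. Section 5 gives the results, and Section 6 discusses their limitations. Proofs are in Appendix A.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $[K]=\{1,\dots,K\}$, and $\mathbb N=\{0,1,\dots\}$. The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$, and $|y|$ is the coordinate sum of $y\in\mathbb N^3$. Counting measure on a finite set $Y$ is $\mathbf 1_Y$. Positive constants $c,C$ may change from line to line, and subscripts show what they depend on.

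### 2.1 Point clouds and approximate medians

An *$s$-point cloud* is a measure $s^{-1}\sum_{r=1}^s\delta_{x_r}$ on $\mathbb R^d$, with repetitions allowed. A *$(1+\varepsilon)$-median* is a finitely supported probability measure $\nu$ with $\mathcal M(\nu)\le(1+\varepsilon)\min\mathcal M$. The minimum is over $\mathcal P_2(\mathbb R^d)$ and is attained (You et al., 2025). Here $\varepsilon\in(0,1]$ is a relative error; the objective is not smoothed.

Multiplying all measures by $s$ leaves ratios of objective values unchanged. We use this *unit-mass normalization* in Section 4, in Lemma 4, and in the proofs.

### 2.2 Sparse medians

A barycenter minimizes a weighted sum of squared Wasserstein distances. Anderes et al. (2016) proved that $N$ measures with at most $s$ atoms each have a barycenter with at most $N(s-1)+1$ atoms. The usual inverse-distance reweighting transfers this to medians.

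**Proposition 1 (Sparse medians).** *Any $N$ $s$-point clouds have a median with at most $N(s-1)+1$ atoms. If $d=1$, they have a median that is an $s$-point cloud.*

### 2.3 Two standard tools

Let $\xi_1,\dots,\xi_T$ be independent, and let $\mathcal F$ be a countable class of functions with envelope $F$ and VC-subgraph dimension at most $V$, where $V\ge1$. Then

$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_u\{f(\xi_u)-\mathbb Ef(\xi_u)\}\Big|\le C\Big(V\sum_u\mathbb EF(\xi_u)^2\Big)^{1/2}.\tag{1}$$

See van der Vaart and Wellner (1996, Theorems 2.6.7 and 2.14.1). The symmetrization and chaining proof does not require identical distributions.

For every sufficiently large $K$, there are permutations $\sigma_1,\sigma_2$ of $[K]$ such that every $f:[K]\to\mathbb R$ with mean $\bar f$ satisfies

$$\|f-\bar f\|_1\le C\big(\|f\circ\sigma_1-f\|_1+\|f\circ\sigma_2-f\|_1\big).\tag{2}$$

This is the functional form of edge expansion for the 4-regular graph generated by two random permutations. With high probability, that graph has spectral gap bounded away from zero (Friedman, 2008).

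## 3 Equal-weight formulation and stratified rounding

Let $m^\star(s,d,\varepsilon)$ be the least $m$ such that every finite weighted collection of $s$-point clouds in $\mathbb R^d$ has a $(1+\varepsilon)$-median that is an $m$-point cloud. Identical inputs with distinct points show that $m^\star\ge s$. Define the *resolution exponent*

$$\alpha_d=\sup_{0<\varepsilon\le1}\ \limsup_{s\to\infty}\frac{\log m^\star(s,d,\varepsilon)}{\log s}.$$

Our upper bound rounds a given measure by sampling within the strata defined by one input.

**Algorithm 1 (Stratified rounding).** The data are a finitely supported measure $\nu$, a cloud $\mu_0=s^{-1}\sum_r\delta_{a_r}$, and an integer $k$.

1. Write an optimal plan from $\mu_0$ to $\nu$ as $s^{-1}\sum_r\delta_{a_r}\otimes\nu_r$, with each $\nu_r$ a probability measure.
2. Draw $k$ points from each $\nu_r$, all independently.
3. Return the resulting $ks$-point cloud $\hat\nu$.

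## 4 Three-input constructions

In both constructions $\pi_1=\pi_2=\pi_3=1/3$. The inputs are three copies of one large configuration, each with a few points removed. The common points act as stepping stones for transport between the vacancies. The three transports can share their costs efficiently only when they spread thinly over the configuration.

### 4.1 A triangular array with vacancies

Put $H=500$, let $\ell\ge3$ be odd, and set $t=H\ell-1$. The set

$$Y=\{y\in\mathbb N^3:|y|=t\}$$

is a triangular array in a plane, which we identify with $\mathbb R^2$. Its $i$th side is $\{y_i=0\}$. Divide this side into $H$ blocks of $\ell$ consecutive points, and let $V_i$ be the set of block midpoints. The inputs are

$$\mu_i=\mathbf 1_Y-\mathbf 1_{V_i},\qquad i=1,2,3.\tag{3}$$

### 4.2 A lifted honeycomb

Fix $J\ge1$ and permutations of $[K]$ satisfying (2). Now put $t=3J+3$. The base graph $B$ has *lower* vertices $x\in\mathbb N^3$ with $|x|=t-1$ and *upper* vertices $y\in\mathbb N^3$ with $|y|=t$. An edge of *color* $i$ joins $x$ to $x+e_i$. The *level* of a vertex is

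$$j(v)=\min\{v_1,v_2,v_3,J\}.$$

For $j\in[J]$ and $r\in\{1,2\}$, call the edge of color $3-r$ at the lower vertex

$$x_{j,r}=(j,j,j)+(t-3j-1)e_r$$

*twisted*. Both its ends have level $j$.

The lifted graph $G=G_{J,K}$ has vertices $(v,\omega)$, where $\omega\in[K]^{j(v)}$ is a word. For every base edge $xy$, with $y$ upper, and every $\omega\in[K]^{j(y)}$, join $(y,\omega)$ to $(x,\omega')$ by an edge of the same color. On an untwisted edge, $\omega'$ consists of the first $j(x)$ letters of $\omega$. On the twisted edge at $x_{j,r}$, it is obtained by applying $\sigma_r$ to the last letter of $\omega$.

Regard the edges of $G$ as unit intervals, and let $D$ be the path metric. A *drawing* is a map $\iota:G\to\mathbb R^d$ that is affine on each edge and satisfies

$$\|\iota(p)-\iota(p')\|\ge D(p,p')\qquad\text{for all }p,p'\in G.$$

Its *energy* is $E(\iota)=\sum_eL_e^2$, where $L_e\ge1$ is the length of the image of the edge $e$.

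Given a drawing and an integer $q\ge60$, divide each edge into $M_e=\lfloor qL_e^2\rfloor$ equal pieces. Let $Y$ be the set of their endpoints, placed in $\mathbb R^d$ by $\sqrt q\,\iota$. Let $V_i$ consist of the upper vertices with $y_i=0$; these have level zero and hence a single lift. The inputs are

$$\mu_i=2\cdot\mathbf 1_Y-\mathbf 1_{V_i},\qquad i=1,2,3.\tag{4}$$

## 5 Resolution analysis

### 5.1 Quadratically many particles suffice

The first result bounds the rounding error by transport distances alone. Neither the dimension nor the diameter appears.

**Theorem 2 (Relative rounding error).** *Let $k\ge s$. For every $s$-point cloud $\mu$, the output of Algorithm 1 satisfies*

$$\mathbb EW_2^2(\hat\nu,\mu)\le W_2^2(\nu,\mu)+C(s/k)^{1/4}\{W_2(\nu,\mu_0)+W_2(\nu,\mu)\}^2.$$

Taking $\mu_0$ to be the input nearest to a median makes the error relative for every input.

**Corollary 3 (Quadratic upper bound).** *If $k\ge Cs/\varepsilon^4$, every weighted collection of $s$-point clouds has a $(1+\varepsilon)$-median that is a $ks$-point cloud. It can be chosen with at most $Ns$ distinct atoms. In particular, $m^\star(s,d,\varepsilon)\le Cs^2/\varepsilon^4$.*

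### 5.2 A certificate for three inputs

Both lower bounds use a dual certificate. Let three inputs be supported on a finite set $Y$, and let $g:Y\to\mathbb R^3$. For $p=(p_1,p_2,p_3)\in Y^3$ with mean $\bar p$, define

$$\Lambda_{il}(p)=\langle g(p_i)-g(p_l),e_i-e_l\rangle,\qquad\Lambda=\sum_{i<l}\Lambda_{il},$$

$$\Phi(z,p)=3\sum_i\|z-p_i\|^2=\sum_{i<l}\|p_i-p_l\|^2+9\|z-\bar p\|^2.$$

**Lemma 4 (Small slack).** *Suppose that $\Lambda_{il}(p)\le\|p_i-p_l\|^2$ on $Y^3$, and that some coupling $\gamma_0$ of the inputs satisfies*

$$\int\Lambda_{il}\,d\gamma_0=P>0,\qquad\int\|p_i-p_l\|^2d\gamma_0\le\beta P\qquad(i<l).$$

*Let $\nu$ be a $(1+\varepsilon)$-median for $\pi_i=1/3$. Glue optimal plans from $\nu$ to the three inputs into a measure $\gamma$ on pairs $(z,p)$. Then $\int\Lambda\,d\gamma=3P$ and*

$$S:=\int(\Phi-\Lambda)\,d\gamma\le9\{(1+\varepsilon)^2\beta-1\}P.$$

The integrand is nonnegative. Thus a near-median must incur most of its cost where the certificate is nearly tight.

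### 5.3 Lower bounds

In the triangular array, near-tightness forces two families of transport paths to cross at many different places.

**Theorem 5 (Planar lower bound).** *For every sufficiently large $s$, there are three $s$-point clouds in $\mathbb R^2$ for which every $1.01$-median has an atom of mass at most $Cs^{-3/2}$.*

Every atom of an $m$-point cloud has mass at least $1/m$. Hence these inputs require $m\ge cs^{3/2}$, and no fixed ratio $m/s$ guarantees one percent accuracy.

In the lifted honeycomb, the twisted edges force the transport to spread over almost all words. The energy of the drawing determines how many input points this takes.

**Proposition 6 (Small atoms from a drawing).** *For each $J$ there is $\varepsilon_J>0$ with the following property. If $\iota$ is a drawing of $G_{J,K}$ in $\mathbb R^d$ and $s\ge C_JE(\iota)$, there are three $s$-point clouds in $\mathbb R^d$ for which every $(1+\varepsilon_J)$-median has an atom of mass at most $C_JK^{-2J}$.*

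**Proposition 7 (Low-energy drawings).**

1. *If $K=b^2$ for an integer $b\ge4$, then $G_{J,K}$ has a drawing in $\mathbb R^3$ with energy at most $C_JK^{J+41}$.*
2. *The graph $G_{1,K}$ has a drawing in dimension at most $C\log K$ with energy at most $CK$.*

The additive constant $41$ does not depend on $J$, so its effect on the exponent vanishes as the number of levels grows. This gives the main lower bound.

**Theorem 8 (Quadratic lower bounds).**

1. *For every $\delta>0$ there is $\varepsilon>0$ such that, for all $d\ge3$ and all sufficiently large $s$, there are three $s$-point clouds in $\mathbb R^d$ for which every $(1+\varepsilon)$-median has an atom of mass at most $s^{-2+\delta}$.*
2. *There is an absolute $\varepsilon_0>0$ such that, for all sufficiently large $s$ and all $d\ge C\log s$, there are three $s$-point clouds in $\mathbb R^d$ for which every $(1+\varepsilon_0)$-median has an atom of mass at most $Cs^{-2}$.*

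Together with Proposition 1, Corollary 3 and Theorem 5, this immediately yields the following.

**Corollary 9 (Resolution exponent).** *We have*

$$\alpha_1=1,\qquad\tfrac32\le\alpha_2\le2,\qquad\alpha_d=2\quad(d\ge3).$$

*For fixed $\varepsilon\le\varepsilon_0$ and $d\ge C\log s$, the quantity $m^\star(s,d,\varepsilon)$ has exact order $s^2$.*

Repeated input points are inessential. Separating them by a small perturbation changes $\mathcal M$ by a uniformly small amount, so the lower bounds hold for distinct points with any smaller $\varepsilon$. The bounds also hold for barycenters. Theorem 2 already concerns squared distances, and a $(1+\varepsilon)$-approximate barycenter satisfies the stronger slack bound $S\le3\{(1+\varepsilon)\beta-1\}P$.

### 5.4 Graded weights

The obstruction disappears if the fixed weights are allowed to have different sizes. Let $M=s\lceil Cs/\varepsilon^4\rceil$, with $C$ from Corollary 3. Starting from $R_0=M$, set

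$$u_r=\Big\lceil\frac{R_{r-1}}{Ns}\Big\rceil,\qquad R_r=R_{r-1}-u_r,\qquad v_r=\frac{u_r}M,\tag{5}$$

and stop when $R_r=0$.

**Corollary 10 (Universal fixed weights).** *The vector $v$ has at most $1+Ns\log M$ entries. Every weighted collection of $N$ $s$-point clouds, in any dimension, has a $(1+\varepsilon)$-median of the form $\sum_rv_r\delta_{z_r}$.*

The solver of You et al. (2026) accepts arbitrary fixed positive weights, so it can use (5) without modification.

## 6 Discussion

Equal weights can be much more expensive than the sparsity of exact medians suggests. For three inputs and a small fixed relative error, the worst-case particle count is linear in $s$ with optimized weights, at most of order $s\log s$ with graded fixed weights, and quadratic with equal weights. The hard inputs differ from one another in only a bounded number of points.

The results have three main limitations. First, the planar exponent is not determined. Second, we have not optimized the dependence on $\varepsilon$, and the accuracy in the first part of Theorem 8 deteriorates as $\delta\to0$. We do not know whether one fixed accuracy forces order $s^2$ particles in $\mathbb R^3$. Third, the results concern what a particle class can represent in the worst case. They do not describe typical data or show that a local solver finds a good configuration. Whether graded weights improve such solvers in practice remains an empirical question.

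## Appendix A Proofs of theoretical results

### A.1 Proof of Proposition 1

Let $\nu^\star$ be a median and put $d_n=W_2(\nu^\star,\mu_n)$. If some $d_n$ vanishes, then $\nu^\star$ is an input and both claims hold. Otherwise let $\nu$ be any barycenter with weights proportional to $\pi_n/d_n$. By Cauchy–Schwarz,

$$\mathcal M(\nu)^2\le\Big(\sum_n\pi_nd_n\Big)\sum_n\frac{\pi_n}{d_n}W_2^2(\nu,\mu_n)\le\mathcal M(\nu^\star)^2.$$

Thus $\nu$ is a median, and we may choose it sparse. On the line, averaging quantile functions gives a barycenter that is an $s$-point cloud. ∎

### A.2 Proof of Theorem 2

Use unit masses. Put $d_0=W_2(\nu,\mu_0)$, $d_1=W_2(\nu,\mu)$ and $\Delta=d_0+d_1$. The case $\Delta=0$ is trivial. Index the points $b_r$ of $\mu$ so that $a_r\mapsto b_r$ is an optimal matching. Then $w_r=b_r-a_r$ satisfies $\sum_r\|w_r\|^2\le\Delta^2$. Set

$$\theta=(s/k)^{1/4},\qquad R=\Delta/\theta,\qquad A_r=\{r':\|a_r-b_{r'}\|\le R\}.$$

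Note that $r\in A_r$.

**Step 1: removing long arcs.** Glue the plan in Algorithm 1 to an optimal plan from $\nu$ to $\mu$. This gives a finitely supported measure $\gamma$ on triples $(r,z,r')$, with unit mass at each value of $r$ and at each value of $r'$. Regard each triple as an arc from $r$ to $r'$. Then $\gamma$ is a circulation, so it decomposes into weighted simple cycles, including loops.

Call a cycle bad if it has an arc with $r'\notin A_r$. Since $\int\|a_r-b_{r'}\|^2d\gamma\le\Delta^2$, the weights of the bad cycles sum to at most $\theta^2$. Let $\gamma_b$ be the part of $\gamma$ formed by these cycles. A simple cycle visits each index at most once, so

$$\int\|w_r\|^2d\gamma_b=\int\|w_{r'}\|^2d\gamma_b\le\theta^2\Delta^2.$$

On $\gamma_b$, replace $(r,z,r')$ by $(r,z,r)$, and call the resulting full measure $\tilde\gamma$. It has the same $(r,z)$-marginal and $r'$-marginal as $\gamma$, and it is supported on $\{r'\in A_r\}$. The change in cost is the $\gamma_b$-integral of

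$$\begin{aligned}\|z-b_r\|^2-\|z-b_{r'}\|^2={}&\big(\|z-a_r\|^2-\|z-a_{r'}\|^2\big)-2\langle z-a_r,w_r\rangle\\&+2\langle z-b_{r'},w_{r'}\rangle+\|w_r\|^2+\|w_{r'}\|^2.\end{aligned}$$

The bracket has nonpositive integral, because replacing $(r,z)$ by $(r',z)$ on $\gamma_b$ gives another plan from $\mu_0$ to $\nu$. Cauchy–Schwarz bounds the other terms by $2\theta\Delta(d_0+d_1)+2\theta^2\Delta^2$. Hence

$$\int\|z-b_{r'}\|^2d\tilde\gamma\le d_1^2+4\theta\Delta^2.\tag{6}$$

**Step 2: duality.** Let $\hat\nu_r$ be the empirical law of the sample from $\nu_r$. For $\varphi\in\mathbb R^s$, define

$$\psi_\varphi(r,z)=\min_{r'\in A_r}\{\|z-b_{r'}\|^2-\varphi_{r'}\},\qquad f_\varphi(r,z)=\psi_\varphi(r,z)-\psi_\varphi(r,a_r)-\|z-a_r\|^2.$$

Expanding the squares gives $|f_\varphi(r,z)|\le2R\|z-a_r\|$.

Restrict transport from $\hat\nu_r$ to the indices in $A_r$. This problem is feasible because $r\in A_r$, and linear programming duality gives

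$$W_2^2(\hat\nu,\mu)\le\sup_\varphi\sum_r\Big\{\int\psi_\varphi(r,z)\,d\hat\nu_r+\varphi_r\Big\}.$$

With $\nu_r$ in place of $\hat\nu_r$, the right side is at most the cost in (6). The terms $\psi_\varphi(r,a_r)$ cancel between the two expressions, and the terms $\|z-a_r\|^2$ cancel in expectation. Therefore

$$\mathbb EW_2^2(\hat\nu,\mu)\le d_1^2+4\theta\Delta^2+\mathbb E\sup_\varphi\sum_r\int f_\varphi(r,z)\,d(\hat\nu_r-\nu_r).\tag{7}$$

**Step 3: the VC-subgraph dimension is $O(s)$.** Consider $T\ge s$ points $(r,z)$ with thresholds. Evaluating $f_\varphi$ at them involves $2T$ minima. Assign to each minimum its smallest minimizing index.

This assignment is determined by how often each index occurs. Indeed, suppose that $\varphi$ and $\varphi'$ give assignments with the same counts. Summing their optimality inequalities shows that the total squared-distance costs agree. Both assignments are then pointwise minimizing for both vectors, and the tie rule makes them equal.

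There are thus at most $\binom{2T+s}{s}\le(3eT/s)^s$ assignments. For each one, the $T$ values of $f_\varphi$ are affine in $\varphi$, so they produce at most $(eT/s)^s$ threshold patterns. Shattering requires $2^T\le(3eT/s)^{2s}$, which implies $T\le Cs$.

By continuity we may restrict to rational $\varphi$. Inequality (1) bounds the last term in (7) by

$$\frac Ck\,(s\cdot kR^2d_0^2)^{1/2}\le C\frac{\Delta^2}\theta\sqrt{s/k}=C\theta\Delta^2.\qquad∎$$

### A.3 Proof of Corollary 3

Apply Algorithm 1 to a median $\nu$ from Proposition 1, with $\mu_0$ an input nearest to $\nu$. Theorem 2 and Jensen's inequality give

$$\mathbb EW_2(\hat\nu,\mu_n)\le\{1+C(s/k)^{1/4}\}W_2(\nu,\mu_n)$$

for every $n$. Summing with weights $\pi_n$ shows that some realization is a $(1+\varepsilon)$-median. Its atoms belong to the support of $\nu$. ∎

### A.4 Proof of Lemma 4

The integral of $\Lambda_{il}$ depends only on the marginals, so it equals $P$ under $\gamma$ as well. In $L^2(\gamma)$, let $U_i=p_i-z$ and $d_i=\|U_i\|=W_2(\nu,\mu_i)$. Then $\|U_i-U_l\|^2\ge P$ for $i\ne l$.

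We claim that $\sum_{i<l}d_id_l\ge P$. If one $d_i$ vanishes, the other two are at least $\sqrt P$. Otherwise, writing $l'$ for the third index,

$$0\le d_1d_2d_3\Big\|\sum_i\frac{U_i}{d_i}\Big\|^2=\Big(\sum_id_i\Big)\sum_{i<l}d_id_l-\sum_{i<l}d_{l'}\|U_i-U_l\|^2,$$

which proves the claim.

The law of $\bar p$ under $\gamma_0$ has squared distances to the inputs summing to at most $\beta P$. Its distances therefore sum to at most $\sqrt{3\beta P}$. Since $\nu$ is a $(1+\varepsilon)$-median,

$$\sum_id_i^2\le\Big(\sum_id_i\Big)^2-2P\le3(1+\varepsilon)^2\beta P-2P.$$

The result follows from $S=3\sum_id_i^2-3P$. ∎

### A.5 Proof of Theorem 5

Take the largest odd $\ell$ for which (3) has at most $s$ points, and pad all three inputs with copies of one point of $Y$. Then $t\ge c\sqrt s$. We use Lemma 4 with $g(y)=y$.

**Step 1: the certificate.** The vector $v=p_i-p_l$ is integral with coordinate sum zero, and

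$$\|v\|^2-\Lambda_{il}=v_i(v_i-1)+v_l(v_l+1)+v_{l'}^2\ge0,\tag{8}$$

where $l'$ is the third index. Equality holds exactly when $v\in\{0,e_i-e_l\}$. For all other $v$ we have $\Lambda_{il}\le\|v\|^2/2$. This is immediate if $\|v\|^2=2$. Otherwise $\|v\|^2=6$ or $\|v\|^2\ge8$, and it follows from $\Lambda_{il}\le\lfloor\sqrt2\|v\|\rfloor$.

The vacancies are symmetric about the center of each side. Thus every coupling gives

$$\int\Lambda_{il}=\sum_{y\in V_l}y_i+\sum_{y\in V_i}y_l=Ht=:P.$$

To construct $\gamma_0$, give mass $1/\ell$ to every *triangle*

$$(x+e_1,x+e_2,x+e_3),\qquad x\in\mathbb N^3,\quad|x|=t-1.$$

Next, for each point $y\notin V_i$ on side $i$, let $n_y$ count the points from $y$ to the nearer end of its block, inclusive. Give mass $n_y/\ell$ to the triple whose $i$th entry is $y$ and whose other entries are the next point toward the block midpoint.

The $i$th marginal is now $\rho-\mathbf 1_{V_i}$. Here $\rho$ equals $1/\ell$ in the interior, $1$ at block midpoints, and $n_y/\ell$ at the other boundary points. Since $\rho\le1$ does not depend on $i$, constant triples complete the coupling.

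For each pair of inputs, the triangles cost $t(t+1)/\ell=Ht$. The triples on one side have total mass at most $H\ell/4$, and two sides contribute, at cost $2$ per unit mass. We may therefore take $\beta=1+\ell/t\le500/499$. For a $1.01$-median, Lemma 4 gives

$$S\le9\big(1.0201\cdot\tfrac{500}{499}-1\big)P<P/5.$$

**Step 2: triangles carry substantial mass.** Call $(z,p)$ *regular* if $p$ is a triangle and $\|z-\bar p\|\le1/3$. A regular pair has $\Lambda=6$. Every other pair satisfies $\Lambda\le6(\Phi-\Lambda)$, as the following cases show.

- A constant triple has $\Lambda=0$.
- A triangle with $\|z-\bar p\|>1/3$ has $\Phi-\Lambda\ge1$.
- For any other triple, at least one of the integers (8) is positive. Each pair of entries with strict inequality contributes at most its slack to $\Lambda$, and the remaining pairs contribute at most $4$ in total.

Let $a(x)$ be the regular $\gamma$-mass of the triangle indexed by $x$. Since $\int\Lambda\,d\gamma=3P$,

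$$\sum_xa(x)\ge P/2-S.\tag{9}$$

**Step 3: many different triangles are used.** Regard each atom $(z,p)$ of $\gamma$ as an arc from $p_2$ to $p_1$. The net outflow is $\mathbf 1_{V_1}-\mathbf 1_{V_2}$. This flow therefore decomposes into weighted cycles and paths, with the path weights summing to $H$.

Both $X(y)=y_1$ and $U(y)=y_3-y_2$ increase by one along a regular arc. For an arc with displacement $v$, the sum of their decreases is

$$(v_1)_-+(v_3-v_2)_-\le\|v\|^2-\Lambda_{12},\tag{10}$$

by (8). Call an occurrence of a regular arc on a path *good* if its head sets a strict running maximum for both $X$ and $U$. Occurrences on cycles are never good.

On each path or cycle, the number of regular occurrences that are not good is at most the total decrease of $X$ and $U$. On a cycle, this holds because the total change of $X$ is zero. On a path, consider the gap between either function and its running maximum. A regular arc that sets no record lowers this gap by one, and the gap grows only by the amount that the function decreases.

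Let $a_2(x)\le a(x)$ be the total weight of good occurrences of triangle $x$. Define $a_3(x)$ in the same way, using arcs from $p_3$ to $p_1$ and the functions $X$ and $-U$. By (10) and its analogue,

$$\sum_x\{a(x)-a_2(x)\}+\sum_x\{a(x)-a_3(x)\}\le S.$$

Together with (9), this gives $\sum_x\min\{a_2(x),a_3(x)\}\ge P/2-2S\ge P/10$.

In both flows, an arc of triangle $x$ has head $x+e_1$. Among the good heads of a path in the first flow, $U$ increases strictly with $X$. In the second flow it decreases strictly with $X$. Two paths, one from each flow, therefore share at most one good head, so

$$\sum_xa_2(x)a_3(x)\le H^2.$$

If $T$ triangles have $a(x)>0$, Cauchy–Schwarz yields $(P/10)^2\le TH^2$. Hence $T\ge t^2/100$.

**Step 4: a small atom.** Each of these $T$ triangles has an atom of $\nu$ within $1/3$ of its center. The centers are at least $\sqrt2$ apart and lie at distance $\sqrt{2/3}$ from $Y$. These atoms are therefore distinct, and $\Phi(z,p)\ge2$ at each of them for every $p\in Y^3$.

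If $w$ is the smallest atom mass, then $2wT\le3P+S$, so $w\le160H/t$. Dividing by $s$ returns to probability measures and proves the theorem. ∎

### A.6 Proof of Proposition 6

Use the inputs (4), and put $\eta=6/q$ and $\kappa=1-2\eta$. Constants in Steps 1–3 do not depend on $q$, which we choose at the end of Step 3. The number of points in (4) lies between $\sum_eM_e$ and $4qE(\iota)$. For $s\ge4qE(\iota)$, pad the inputs with common copies of a point of $Y$.

A piece of the edge $e$ has $D$-length $h_e=1/M_e\le1/q$. Its Euclidean length $r_e$ satisfies $h_e\le r_e^2\le(1+\eta)h_e$.

**Step 1: the certificate.** Let $\chi(\theta)=\min\{(\theta-\eta)_+,\kappa\}$. At the point with parameter $\theta\in[0,1]$ on an edge of $G$ from a lower vertex $\mathbf x$ to an upper vertex $\mathbf y$, set

$$u_{\mathbf x}=\kappa-\chi(\theta),\qquad u_{\mathbf y}=\chi(\theta),$$

and set $u_{\mathbf v}=0$ for all other vertices $\mathbf v$. If this edge lies over the base edge from $x$ to $x+e_i$, set $g=\kappa x+\chi(\theta)e_i$.

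With respect to $D$, each $g_i-g_l$ is $1$-Lipschitz, and $(u_{\mathbf v})_{\mathbf v}$ is $2$-Lipschitz into $\ell^1$. All these functions are constant within distance $\eta$ of a vertex.

Any two or three points of $Y$ satisfy at least one of the following conditions:

- (a) they lie within distance $\eta$ of one vertex;
- (b) they lie on one edge;
- (c) their $D$-diameter is at least $\eta$.

For two points in case (b), their squared Euclidean distance is at least their $D$-distance. In case (c), it is at least $qD^2\ge6D$. Consequently, for all $p\in Y^3$,

$$\Lambda_{il}(p)\le\|p_i-p_l\|^2,\qquad\sum_{\mathbf v}|u_{\mathbf v}(p_i)-u_{\mathbf v}(p_l)|\le2\|p_i-p_l\|^2.\tag{11}$$

A *move* on an edge of color $i$ is a triple whose $i$th entry is the upper end of a piece and whose other entries are its lower end. Give mass $K^{-j(y)}$ to every move on every edge over a base edge $xy$.

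At a lifted vertex of level $j$, the edge weights of each color present sum to $K^{-j}$. A lower vertex thus receives mass $2K^{-j}$ in every marginal. An upper vertex receives $K^{-j}$ in marginal $i$, unless it belongs to $V_i$, in which case $j=0$ and it receives nothing. Interior points receive the same mass, at most one, in all marginals. The marginals are therefore $\rho-\mathbf 1_{V_i}$ for a common $\rho\le2$, and constant triples complete a coupling $\gamma_0$.

There are $t(t+1)$ base edges of color $i$ or $l$. Each contributes $\kappa$ to $\int\Lambda_{il}\,d\gamma_0$ and at most $1+\eta$ to the corresponding cost. Lemma 4 applies with $P=\kappa t(t+1)$ and $\beta=(1+\eta)/\kappa$. Every $(1+\eta)$-median therefore has $S\le C_J\eta$.

**Step 2: almost all cost comes from moves.** Call $(z,p)$ *regular* if $p$ is a move on an edge $e$, the increment of $\chi$ across its piece is positive, and $\|z-\bar p\|\le r_e/6$. We claim that every other pair satisfies $\Lambda\le\frac89\Phi$.

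In case (a), $\Lambda=0$. In case (c), $\Lambda$ is at most three times the $D$-diameter, so $\Lambda\le\Phi/2$. In case (b), let the edge have color $i$, and let $a,b\in\mathbb Z$ be the numbers of pieces by which $p_i$ is ahead of the other two entries. Then

$$\Lambda\le h_e(a_++b_+),\qquad\Phi\ge2h_e(a^2+b^2-ab).$$

Unless $(a,b)=(1,1)$, we have $a^2+b^2-ab\ge a_++b_+$. This is clear if either integer is nonpositive. Otherwise it follows from

$$2(a^2+b^2-ab-a-b)=(a-1)^2+(b-1)^2+(a-b)^2-2.$$

The case $(a,b)=(1,1)$ is a move. If it is not regular, then either $\Lambda=0$, or $\Lambda\le2h_e$ and $\Phi\ge2r_e^2+r_e^2/4\ge9h_e/4$. This proves the claim, and hence

$$I:=\int_{\text{not regular}}\Phi\,d\gamma\le9S\le C_J\eta.$$

**Step 3: many different edges are used.** Let $F(e)$ be the $\gamma$-integral of the increment of $\chi$ over the regular pairs on $e$. Let $F_i(\mathbf v)$ be the sum of $F(e)$ over the edges of color $i$ at $\mathbf v$. The marginals give

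$$\int\{u_{\mathbf v}(p_i)-u_{\mathbf v}(p_l)\}\,d\gamma=\kappa\{\mathbf 1_{V_l}(\mathbf v)-\mathbf 1_{V_i}(\mathbf v)\}.$$

Regular pairs contribute $F_i(\mathbf v)-F_l(\mathbf v)$ at an upper vertex. At a lower vertex they contribute its negative, and the right side vanishes. By (11),

$$\sum_{\mathbf v}\big|F_i(\mathbf v)-F_l(\mathbf v)-\kappa\{\mathbf 1_{V_l}(\mathbf v)-\mathbf 1_{V_i}(\mathbf v)\}\big|\le2I.\tag{12}$$

For each base vertex $v$, choose a color $i$ present there and put $f_v(\omega)=F_i((v,\omega))$. By (12), another choice changes $f_v$ by at most $2I$ in $\ell^1$. For $j\le j(v)$, let $f_v^j$ be the marginal of $f_v$ on the first $j$ letters. Thus $f_v^0$ is its total mass.

Let $B_j$ be the subgraph of $B$ induced by the vertices of level at least $j$. It is a translated honeycomb triangle, so it is connected, and it contains $o=(J+1,J+1,J+1)$. Every edge of $B_j$, apart from the two twisted edges of level $j$, preserves the first $j$ letters. Across such an edge $xy$,

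$$\|f_x^j-f_y^j\|_1\le4I.$$

For $j\ge1$, deleting those two twisted edges leaves $B_j$ connected. To see this, put $x'=x_{j,r}-e_r$. The edge at $x_{j,r}$ lies on the hexagon in $B_j$ with vertices $x'+e_i$ and $x'+e_i+e_l$, $i\ne l$. All these vertices have $r$th coordinate greater than $j$, so the hexagon avoids the other twisted edge of level $j$.

It follows that $\|f_v^j-f_o^j\|_1\le C_JI$ for all $v\in B_j$ and $0\le j\le J$. Across the twisted edge at $x_{j,r}$, the two functions agree to within $4I$ after $\sigma_r$ is applied to the last letter. Hence applying either permutation to the last letter changes $f_o^j$ by at most $C_JI$. Applying (2) for each prefix and summing gives

$$\|f_o^j-f_o^{j-1}\otimes\mathrm{Unif}[K]\|_1\le C_JI,\qquad j\in[J].$$

At the corner $te_1$, inequality (12) gives $|f_{te_1}^0-\kappa|\le2I$. Thus $|f_o^0-\kappa|\le C_JI$, and summing over the levels yields

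$$\|f_o-\kappa\,\mathrm{Unif}[K]^J\|_1\le C_J\eta.$$

Choose $q$, depending only on $J$, so that the right side is less than $\kappa/2$, and set $\varepsilon_J=\eta$. Then $f_o$ is positive on at least half of the words. The set $\mathcal E$ of edges carrying a regular pair therefore has at least $K^J/2$ elements.

**Step 4: a small atom.** For each $e\in\mathcal E$, choose an atom $z_e$ of $\nu$ from a regular pair on $e$. The piece of that pair has $D$-distance at least $\eta-1/q=5/q$ from the ends of $e$. Its Euclidean distance from every other edge is therefore at least $5/\sqrt q$, while $r_e\le2/\sqrt q$. The mean of the move lies at distance $r_e/3$ from $Y$. Hence the atoms $z_e$ are distinct, and $z_e$ has distance at least $r_e/6$ from $Y$.

It follows that $\Phi(z_e,p)\ge h_e/4$ for every $p\in Y^3$. If $w$ is the smallest atom mass, Cauchy–Schwarz gives

$$C_J\ge\int\Phi\,d\gamma\ge\frac w4\sum_{e\in\mathcal E}\frac1{M_e}\ge\frac w4\,\frac{|\mathcal E|^2}{\sum_eM_e}\ge\frac{wK^{2J}}{16s}.$$

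The corresponding probability mass $w/s$ is at most $C_JK^{-2J}$. ∎

### A.7 Proof of Proposition 7

Every path in $B$ lifts from any lift of its starting vertex, and vertices of level zero have a single lift. Hence $G$ has diameter at most $C_J$.

Let $\lambda(p)$ be the vector of barycentric coordinates of $p\in G$, indexed by the vertices. Since $G$ is simple, checking equal, adjacent and disjoint edges gives

$$\|\lambda(p)-\lambda(p')\|_1\ge\min\{D(p,p'),1\}\ge c_JD(p,p').\tag{13}$$

This difference has at most four nonzero entries, and they sum to zero. In both parts we place the vertices and extend affinely along the edges.

**Part 1.** Subdivide the unit square repeatedly into $b\times b$ squares, so that a word $\omega$ of length $j$ indexes a square $Q_\omega$ of side $b^{-j}$. Let $Q'_\omega$ be the concentric square of half that side. We place each vertex with word $\omega$ in the cube

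$$Q'_\omega\times[b^{-j},\tfrac32b^{-j}].$$

For a word $\omega$ of length $j<J$, its *family* consists of $\omega$ and its one-letter extensions. Its *clan* also includes the two-letter extensions, if there are any. The words at the two ends of any edge belong to one family, and we assign each edge to one such family.

The convex hull of the cubes in the family of $\omega$ has heights in $[b^{-j-1},\frac32b^{-j}]$. Its horizontal projection stays at distance at least $b^{-j-1}/4$ from the complement of $Q_\omega$. Two such hulls are thus separated horizontally if neither word extends the other, and vertically if one extends the other by at least two letters. In both cases their distance is at least $b^{-J}/4$. Every remaining pair of edges has all its endpoints in one clan.

Each clan contains at most $C_JK^2$ vertices, and each vertex belongs to at most three clans. Place the vertices one at a time. For a vertex of level $j$, choose a point of the grid $(b^{-j}/M)\mathbb Z^3$ in its cube, where $M$ is even. Avoid the affine hull of every set of at most three previously placed vertices that lie in a clan with it.

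This excludes a subset of at most $C_JK^6$ planes. The cube has at least $(M/2)^3$ grid points, and a plane contains at most $(M/2+1)^2$ of them. Hence a choice is always possible with some $M\le C_JK^6$. Any four or fewer distinct vertices of a clan are now affinely independent.

The clan of a word of length $j$ lies in $\xi\mathbb Z^3$, where $\xi=b^{-\min(j+2,J)}/M$, and has diameter at most $3KM\xi$. A nondegenerate parallelepiped of dimension $r\le3$ in this lattice has volume at least $\xi^r$, by integrality of its rescaled Gram determinant. Every altitude of a simplex in the clan is therefore at least

$$\frac{\xi}{(3KM)^2}\ge c_Jb^{-J}K^{-20}.$$

If coefficients sum to zero, the corresponding combination of the vertices of a simplex has norm at least the absolute value of any one coefficient times the altitude at that vertex. By (13) and the separation of the other pairs of edges, any $p,p'\in G$ are placed at distance at least $c_Jb^{-J}K^{-20}D(p,p')$.

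Scaling by $C_Jb^JK^{20}$ gives a drawing. At most $C_JK^{j+1}$ edges are assigned to families of words of length $j$, and each has length at most $C_Jb^{J-j}K^{20}$. Thus

$$E(\iota)\le C_J\sum_{j<J}K^{j+1}K^{J-j}K^{40}\le C_JK^{J+41}.$$

**Part 2.** The graph $G_{1,K}$ has $O(K)$ vertices and edges. Normalized random sign vectors and a union bound give unit vectors for its vertices, in dimension $O(\log K)$, with pairwise inner products at most $1/6$ in absolute value. The Gram matrix of any four has smallest eigenvalue at least $1/2$. Thus $p$ and $p'$ are placed at distance at least $\|\lambda(p)-\lambda(p')\|_1/\sqrt8$. By (13), scaling by a constant gives a drawing, and all its edges have bounded length. ∎

### A.8 Proof of Theorem 8

For the first part, choose $J$ with $2J/(J+41)>2-\delta$. Given large $s$, take the largest square $K$ with $C_JK^{J+41}\le s$, where $C_J$ is large enough for Propositions 6 and 7 to apply. Then $K\ge c_Js^{1/(J+41)}$. A drawing in $\mathbb R^3$ is also a drawing in $\mathbb R^d$. We obtain inputs for which every $(1+\varepsilon_J)$-median has an atom of mass at most $C_Js^{-2J/(J+41)}$. This is at most $s^{-2+\delta}$ for large $s$.

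For the second part, take $J=1$ and $K=\lfloor cs\rfloor$, and use the second drawing in Proposition 7. ∎

### A.9 Proof of Corollary 10

By (5), $R_r\le Me^{-r/(Ns)}$. Since $R_r$ is a nonnegative integer, the recursion stops after at most $1+Ns\log M$ steps.

Corollary 3 provides a $(1+\varepsilon)$-median with at most $Ns$ atoms, all with masses that are multiples of $1/M$. Fill these atoms with the weights $v_1,v_2,\dots$ in order. Before step $r$, the total unfilled mass is $R_{r-1}/M$. Some atom therefore has unfilled mass at least $\lceil R_{r-1}/(Ns)\rceil/M=v_r$, and we place particle $r$ there. When the recursion stops, every atom is filled exactly. ∎
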